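# On Learning Ising Models and Spin Glasses under Huber's Contamination Model at Every Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how accurately the couplings of an Ising model can be estimated when an $\epsilon$ fraction of the samples is arbitrary. Prasad, Srinivasan, Balakrishnan and Ravikumar obtained error $O(\epsilon\sqrt{\log(1/\epsilon)})$ in each row of the coupling matrix, under Dobrushin's condition. We obtain error $O(\epsilon)$ for the whole matrix in Frobenius norm, under conditions that require neither high temperature nor bounded width. For models of width $\omega$ our bound is $O(e^{4\omega}\epsilon)$, which is optimal up to a universal constant. We also give a finite-sample estimator and a minimax lower bound. Finally, we show that robust learning of the Sherrington–Kirkpatrick model has an all-or-nothing transition. At inverse temperature $\beta\le1$, every row can be estimated to error $O(\epsilon+\sqrt{p/n})$ from $n$ samples on $p$ spins. At every $\beta>1$ and every fixed $\epsilon>0$, no estimator has asymptotically smaller worst-row error than the zero matrix, however many samples it receives.

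## 1 Introduction

An Ising model describes the dependence among binary variables through a matrix of pairwise couplings. Estimating this matrix is a basic problem in high-dimensional statistics, and in applications some of the observations are unreliable. In Huber's model [16], the samples come from

$$\mathbb P_\epsilon=(1-\epsilon)\mathbb P^\star+\epsilon Q,\tag{1}$$

where $\mathbb P^\star$ is the Ising model and $Q$ is arbitrary. Some error then persists even with infinitely many samples. Its size is governed by the modulus of continuity: how far apart can the couplings of two models be, if the models are within $\epsilon$ in total variation (TV)?

Prasad et al. [24] bound this modulus using sub-Gaussian concentration, which can fail at low temperature. We use a different property. An Ising model is a mixture of uniform distributions on subcubes, and the modulus is linear in $\epsilon$ whenever each pair of spins has a constant chance of being left free.

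### 1.1 Related Work

With clean samples, models of bounded width can be learned efficiently at any temperature [17, 28]. The Sherrington–Kirkpatrick (SK) model has width of order $\sqrt p$. Gaitonde and Mossel [13] learn it for $\beta<1$, and Chandrasekaran and Klivans [5] do so for every fixed $\beta$. Frobenius-norm guarantees from clean samples appear in [7, 8].

Under contamination, Lindgren et al. [19] obtain error of order $\sqrt\epsilon$. The main theorem of [24] bounds the row-wise modulus by $O(\epsilon\sqrt{\log(1/\epsilon)})$ under Dobrushin's condition. For general width $\omega$ and degree $d$, that paper proves the bound $\min\{\sqrt\epsilon,\epsilon\sqrt d\}\,\omega e^{O(\omega)}$ and leaves the correct rate open. Diakonikolas et al. [9] achieve Frobenius error $O(\epsilon\log(1/\epsilon))$ in polynomial time, again under Dobrushin's condition. For a single entry of the matrix, a modulus of order $e^{4\omega}\epsilon$ follows from Feng, Liu and Yang [12, Lemma 15].

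The two decompositions we use are classical. The first is the Edwards–Sokal coupling [11], which Chang [6] applied to anti-concentration of linear forms in Ising models. The second is the Hubbard–Stratonovich transform, as used in [2]. Related decompositions enter the clean-sample analyses in [8, 13].

**Contributions.**

- We prove a linear modulus of continuity in Frobenius norm (Theorem 1). It holds at bounded width, and also under a one-sided spectral bound when the local fields are typically bounded. Its dependence on the width is optimal (Lemma 1). This settles the low-temperature question of [24].
- We give an estimator with row-wise error $O(\epsilon+\sqrt{d\log(ep/d)/n})$ under either condition (Theorem 2), together with a minimax lower bound (Lemma 2).
- We show that the SK model can be learned under a constant fraction of contamination exactly when $\beta\le1$ (Theorem 3). To our knowledge, the spin glass transition has not previously been identified as the threshold for robust estimation.

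Our results are statistical. As in [24], the estimators are not claimed to run in polynomial time.

### 1.2 Background and Problem Setup

For a symmetric matrix $\theta\in\mathbb R^{p\times p}$ with zero diagonal and a vector $h\in\mathbb R^p$, let

$$\mathbb P_{\theta,h}(x)\propto\exp\Big(\sum_{s<t}\theta_{st}x_sx_t+\sum_sh_sx_s\Big),\qquad x\in\{-1,1\}^p .$$

We write $\mathbb P_\theta$ when $h=0$, which is the case studied in [24]. Let $\theta(i)$ be the $i$th row. The *local field* at $i$ is $m_i(x)=h_i+\theta(i)\cdot x$, so that $\mathbb E[X_i\mid X_{-i}]=\tanh m_i(X)$. The *width* is $\max_i(|h_i|+\|\theta(i)\|_1)$.

**Graph Classes.** The class $\mathcal G_{p,d}(\omega)$ consists of the zero-field models with degree at most $d$ and width at most $\omega$. The class $\mathcal G_{p,k}$ consists of the zero-field models with at most $k$ edges. Neither class imposes a minimum edge weight.

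**Notation.** We write $\|A\|_{2,\infty}=\max_i\|A(i)\|_2$, which is at most the Frobenius norm $\|A\|_F$. The principal submatrix indexed by $W$ is $A_W$. We put $a\wedge b=\min\{a,b\}$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants.

## 2 Information-theoretic bounds at every temperature

A *subcube* is obtained by fixing the coordinates outside some set $S\subseteq[p]$, called its *free set*. A *subcube decomposition* of $\mathbb P$ is a random subcube $\mathcal C$ such that a uniform point of $\mathcal C$ has law $\mathbb P$.

**Definition 1 (Pair freedom).** For $W\subseteq[p]$, let $\kappa(\mathbb P,W)$ be the largest $\kappa\le1$ for which $\mathbb P$ has a subcube decomposition with $\Pr(i,j\in S)\ge\kappa$ for all distinct $i,j\in W$. Put $\kappa(\mathbb P)=\kappa(\mathbb P,[p])$.

**Theorem 1.** *Let $\mathbb P=\mathbb P_{\theta,h}$ and $\mathbb P'=\mathbb P_{\theta',h'}$ be any two Ising models with $d_{\rm TV}(\mathbb P,\mathbb P')\le\epsilon$. For every $W\subseteq[p]$,*

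$$1\wedge\|(\theta-\theta')_W\|_F\le\frac{2000\,\epsilon}{\kappa(\mathbb P,W)}.\tag{2}$$

*Moreover:*

*(a) If $\mathbb P$ has width at most $\omega$, then $\kappa(\mathbb P)\ge e^{-4\omega}$.*

*(b) If $\theta\succeq-bI$ and $\mathbb P(|m_i|>M)\le1/4$ for every $i\in W$, then $\kappa(\mathbb P,W)\ge\frac12e^{-4(M+b+\sqrt b)}$.*

Nothing is assumed about $\mathbb P'$. If both models have width at most $\omega$, their rows differ by at most $2\omega$ in norm. Part (a) then gives, for every $\epsilon$,

$$\|\theta-\theta'\|_{2,\infty}\le2000\max\{1,2\omega\}\,e^{4\omega}\epsilon .$$

Dobrushin's condition $\max_i\sum_j\tanh|\theta_{ij}|\le1-\alpha$ implies $\omega\le\tanh^{-1}(1-\alpha)$ for zero-field models. Theorem 1 therefore contains Theorem 1 of [24], with the logarithm removed. The factor $e^{4\omega}$ in (a) cannot be improved, even for a single row.

**Lemma 1.** *For $p\ge4$, $\omega\ge1$ and $\epsilon>0$, there are two models in $\mathcal G_{p,3}(\omega)$ within TV distance $\epsilon$ whose couplings satisfy $\|\theta-\theta'\|_{2,\infty}\ge\frac14\wedge\frac1{60}e^{4\omega}\epsilon$.*

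Part (b) applies to models of arbitrarily large width.

**Corollary 1.** *Suppose that $h=0$ and $\|\theta\|_{\rm op}\le b$.*

*(i) If $\|\mathbb EXX^T\|_{\rm op}\le s^2$, then $\kappa(\mathbb P_\theta)\ge c(b,s)>0$.*

*(ii) Without further assumptions, for each $\eta\in(0,1)$ there is a set $W$ of at least $(1-\eta)p$ vertices with $\kappa(\mathbb P_\theta,W)\ge c(b,\eta)>0$.*

The proofs are in Appendix B.

## 3 TV Projection Estimators

Suppose first that $\mathbb P_\epsilon$ is known. Following the minimum distance principle [10], choose any Ising model within TV distance $\epsilon$ of $\mathbb P_\epsilon$. It lies within $2\epsilon$ of $\mathbb P^\star$. Hence, if $\kappa=\kappa(\mathbb P^\star)>4000\epsilon$, its couplings satisfy

$$\|\widehat\theta-\theta^\star\|_F\le4000\,\epsilon/\kappa .$$

If all nonzero couplings have magnitude at least $\lambda$, thresholding at $\lambda/2$ therefore misclassifies only $O(\epsilon^2/(\kappa\lambda)^2)$ pairs in the entire graph.

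For finite samples and $\mathbb P^\star\in\mathcal G_{p,k}$, Lemma 2 of [24] concerns the Yatracos estimate. With probability at least $1-\delta$, this estimate lies within TV distance $2\epsilon+O\big(\sqrt{(k\log(ep^2/k)+\log(1/\delta))/n}\big)$ of $\mathbb P^\star$. That lemma needs no bound on the width, so (2) gives the following.

**Corollary 2.** *For every $\mathbb P^\star\in\mathcal G_{p,k}$, with probability at least $1-\delta$ the Yatracos estimate satisfies*

$$1\wedge\|\widehat\theta-\theta^\star\|_F\lesssim\frac1{\kappa(\mathbb P^\star)}\Bigg(\epsilon+\sqrt{\frac{k\log(ep^2/k)+\log(1/\delta)}n}\Bigg).$$

## 4 Robust Conditional Moment Estimators

To obtain a sample size governed by the degree, we estimate one row at a time. Fix $1\le d\le p$, $\kappa\in(0,1]$ and $\delta\in(0,1)$, and set

$$D=d\log\frac{ep}{d\kappa}+\log\frac2\delta,\qquad\tau=\sqrt{\frac D{\kappa n}} .$$

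Let $\mathcal A_{i,s}$ be the set of affine functions of $x_{-i}$ with at most $s$ nonzero slopes. Let $\psi(t)=\max\{-1,t\wedge1\}$. For $a\in\mathcal A_{i,d}$ and $u\in\mathcal A_{i,2d}$, define

$$g_{a,u}(x)=\big(x_i-\tanh a(x)\big)\,\psi(u(x)),\qquad\Gamma_i(a)=\sup_{u\in\mathcal A_{i,2d}}\widehat{\mathbb E}\big[g_{a,u}-\tau g_{a,u}^2\big].\tag{3}$$

Here $\widehat{\mathbb E}$ averages over the observed samples. Choose $\widehat a\in\mathcal A_{i,d}$ with $\Gamma_i(\widehat a)\le\inf\Gamma_i+\kappa\tau$, and let $\widehat\theta(i)$ be its vector of slopes. The estimator does not use $\epsilon$.

Bounded test functions also underlie regression depth [14] and $\rho$-estimation [1]. The quadratic term is an offset in the sense of [18].

**Theorem 2.** *There is a universal constant $C$ with the following property. Let $\mathbb P^\star$ be an Ising model with degree at most $d$ and $\kappa(\mathbb P^\star)\ge\kappa$. Given $n$ samples from (1), with probability at least $1-\delta$,*

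$$\|\widehat\theta-\theta^\star\|_{2,\infty}\le C\Bigg(\frac\epsilon\kappa+\sqrt{\frac{d\log\frac{ep}{d\kappa}+\log\frac2\delta}{\kappa n}}\Bigg),$$

*provided that the right side is less than $1$. The same holds if an adversary inspects $n$ clean samples and replaces at most $\epsilon n$ of them.*

**Lemma 2.** *Let $\omega\ge1$ and $3\le d\le cp$, where $c>0$ is a small universal constant. For every estimator there are $\mathbb P^\star\in\mathcal G_{p,d}(\omega)$ and $Q$ such that, with probability at least $1/2$,*

$$\|\widehat\theta-\theta^\star\|_{2,\infty}\gtrsim\big(1\wedge e^{4\omega}\epsilon\big)+\Big(d^{-1/2}\wedge e^{2\omega}\sqrt{d\log(p/d)/n}\Big).$$

**Remarks.** Under Dobrushin's condition, Theorem 2 removes the factor $\sqrt{\log(1/\epsilon)}$ from Theorem 2 of [24]. For general $\omega\ge1$ and $d\ge3$, suppose that $p\ge C'de^{\omega}$, $\epsilon\le e^{-4\omega}/C'$ and $n\ge C'e^{4\omega}d^2\log(p/d)$, with $C'$ a large universal constant. The two bounds then match, and the minimax error over $\mathcal G_{p,d}(\omega)$ is

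$$\Theta\Big(e^{4\omega}\epsilon+e^{2\omega}\sqrt{d\log(p/d)/n}\Big)$$

with universal constants. The proofs are in Appendix C.

## 5 A Sharp Threshold for the Sherrington–Kirkpatrick Model

In the SK model, $h=0$ and the couplings $\theta_{ij}$, $i<j$, are independent $N(0,\beta^2/p)$ variables. We fix $\beta>0$ and let $p\to\infty$. The width is of order $\sqrt p$, so the guarantees of [9, 24] give nothing here. All rows have norm $\beta+o(1)$, so the trivial estimate $\widehat\theta=0$ has $\ell_{2,\infty}$ error $\beta+o(1)$.

**Theorem 3.**

*(a) If $\beta\le1$, then $\kappa(\mathbb P_\theta)\ge e^{-56}$ with probability tending to one. On this event, the estimator of Section 4 with $d=p$ satisfies*

$$\|\widehat\theta-\theta\|_{2,\infty}\lesssim\epsilon+\sqrt{(p+\log(1/\delta))/n}$$

*with probability at least $1-\delta$, whenever the right side is below a small universal constant.*

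*(b) If $\beta>1$, then for all fixed $\epsilon\in(0,1)$ and $\beta'\in(0,\beta)$ there is a contaminating distribution $Q=Q(\theta)$ such that*

$$\sup_n\ \sup_{\widehat\theta}\ \Pr\big(\|\widehat\theta-\theta\|_{2,\infty}\le\beta'\big)\longrightarrow0 .$$

*The inner supremum is over all estimators based on $n$ samples from (1). The probability is over the couplings and the samples.*

*(c) For every $\beta$, we have $\kappa(\mathbb P_\theta)\ge e^{-13\beta\sqrt{\log p}}$ with probability tending to one.*

The impossibility in (b) comes from the following property of the spin glass phase. Large correlations in individual SK instances have been studied numerically in [3].

**Lemma 3.** *For $\beta>1$ and every fixed $r\ge2$,*

$$\eta_r(\theta):=\min_{|T|=r}\mathbb P_\theta\big(\text{the spins in }T\text{ are not all equal}\big)\longrightarrow0\quad\text{in probability}.$$

**Remarks.** Spins that almost always agree still have nearly orthogonal rows. A small amount of contamination hides which row belongs to which spin. With clean samples there is no such barrier at $\beta=1$ [5].

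Part (b) also shows that the hypothesis on local fields in Theorem 1(b) cannot be dropped, because $\|\theta\|_{\rm op}$ stays bounded in the SK model.

The failure in (b) is limited in two ways. By (c) and Theorem 2, error $p^{o(1)}(\epsilon+\sqrt{p/n})$ is achievable at every temperature. By Corollary 1(ii), the Frobenius modulus stays linear on a set containing any prescribed fraction, less than one, of the spins. The proofs are in Appendix D.

## 6 Discussion and Future Work

Pair freedom gives the optimal dependence on $\epsilon$ and on the width, and it reaches the exact threshold in the SK model. Two questions remain.

**Computationally Efficient Estimators.** We do not know whether the rate in Theorem 3(a) can be attained in polynomial time.

**Vanishing Contamination.** For $\beta>1$, the largest tolerable $\epsilon$ tends to zero and is at least $e^{-O(\sqrt{\log p})}$. We have not determined its order.

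## References

[1] Y. Baraud, L. Birgé and M. Sart. A new method for estimation and model selection: $\rho$-estimation. *Invent. Math.*, 2017.

[2] R. Bauerschmidt and T. Bodineau. A very simple proof of the LSI for high temperature spin systems. *J. Funct. Anal.*, 2019.

[3] A. Billoire, I. Kondor, J. Lukic and E. Marinari. Large random correlations in individual mean field spin glass samples. arXiv:1010.3237.

[4] O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math.*, 2002.

[5] G. Chandrasekaran and A. Klivans. Learning the Sherrington–Kirkpatrick model even at low temperature. arXiv:2411.11174.

[6] Y. Chang. Littlewood–Offord problems for Ising models. arXiv:2408.05720.

[7] Y. Dagan, C. Daskalakis, N. Dikkala and A. V. Kandiros. Learning Ising models from one or multiple samples. *STOC*, 2021.

[8] C. Daskalakis, V. Kandiros and R. Yao. Estimating Ising models in total variation distance. arXiv:2511.21008.

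[9] I. Diakonikolas, D. Kane, A. Stewart and Y. Sun. Outlier-robust learning of Ising models under Dobrushin's condition. *COLT*, 2021.

[10] D. Donoho and R. Liu. The "automatic" robustness of minimum distance functionals. *Ann. Statist.*, 1988.

[11] R. Edwards and A. Sokal. Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm. *Phys. Rev. D*, 1988.

[12] W. Feng, H. Liu and M. Yang. Approximating the total variation distance between spin systems. arXiv:2502.05437.

[13] J. Gaitonde and E. Mossel. A unified approach to learning Ising models: beyond independence and bounded width. *STOC*, 2024.

[14] C. Gao. Robust regression via multivariate regression depth. *Bernoulli*, 2020.

[15] E. Giné and A. Guillou. On consistency of kernel density estimators for randomly censored data: rates holding uniformly over adaptive intervals. *Ann. Inst. H. Poincaré Probab. Statist.*, 2001.

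[16] P. Huber. Robust estimation of a location parameter. *Ann. Math. Statist.*, 1964.

[17] A. Klivans and R. Meka. Learning graphical models using multiplicative weights. *FOCS*, 2017.

[18] T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.

[19] E. Lindgren, V. Shah, Y. Shen, A. Dimakis and A. Klivans. On robust learning of Ising models. *NeurIPS Workshop on Relational Representation Learning*, 2019.

[20] P. Massart. *Concentration Inequalities and Model Selection*. Springer, 2007.

[21] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[22] D. Panchenko. On differentiability of the Parisi formula. *Electron. Commun. Probab.*, 2008. arXiv:0709.1514.

[23] D. Panchenko. The Ghirlanda–Guerra identities for mixed $p$-spin model. *C. R. Math.*, 2010. arXiv:1002.2190.

[24] A. Prasad, V. Srinivasan, S. Balakrishnan and P. Ravikumar. On learning Ising models under Huber's contamination model. *NeurIPS*, 2020.

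[25] M. Talagrand. *Mean Field Models for Spin Glasses*, Vols. I–II. Springer, 2011.

[26] F. Toninelli. About the Almeida–Thouless transition line in the Sherrington–Kirkpatrick mean-field spin glass model. *Europhys. Lett.*, 2002.

[27] A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[28] M. Vuffray, S. Misra, A. Lokhov and M. Chertkov. Interaction screening: efficient and sample-optimal learning of Ising models. *NeurIPS*, 2016.

## A Useful Known Results

**Proposition 4.** *Let $f$ be a polynomial of degree at most two and let $X$ be uniform on a subcube. If $\sigma^2=\mathbb Ef(X)^2$, then $\Pr(|f(X)|\ge\sigma/2)\ge1/144$.*

*Proof.* Bonami's lemma [21, Chapter 9] gives $\mathbb Ef^4\le81\sigma^4$. The Paley–Zygmund inequality applied to $f^2$ gives the bound $(3/4)^2/81$. □

**Proposition 5.** *If distributions $\mathbb P_1,\dots,\mathbb P_m$ satisfy $\sum_x\max_j\mathbb P_j(x)\le1+\epsilon$, then the normalization of $\max_j\mathbb P_j$ can be written as $(1-\epsilon)\mathbb P_j+\epsilon Q_j$ for every $j$.*

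*Proof.* It dominates $\mathbb P_j/(1+\epsilon)$, which dominates $(1-\epsilon)\mathbb P_j$. □

The next statement combines the maximal inequality [15, Proposition 2.1] with Talagrand's inequality in the form of [4].

**Proposition 6.** *Let $\mathcal F$ be a class of functions from a finite set to $[-3,3]$. Suppose that its $L^2(\mu)$ covering numbers at radius $\eta$ are at most $(A/\eta)^v$, for every distribution $\mu$ and all $\eta\le1$, where $A\ge e$ and $v\ge1$. Suppose also that $\mathbb Ef^2\le\sigma^2\le1$ for all $f\in\mathcal F$. Then the empirical mean $\mathbb E_n$ of $n$ independent samples satisfies, with probability at least $1-e^{-t}$,*

$$\sup_{f\in\mathcal F}|\mathbb E_nf-\mathbb Ef|\lesssim\sigma\sqrt{L/n}+L/n,\qquad L=v\log(A/\sigma)+t .$$

For the SK model, $\langle\cdot\rangle$ denotes the average over independent samples $x^1,x^2,\dots$ from $\mathbb P_\theta$. The symbols $\mathbf E$ and $\Pr$ include the randomness of the couplings. Put $R(x,y)=x\cdot y/p$ and $R_{kl}=R(x^k,x^l)$. We use the standard bounds $\Pr(\|\theta\|_{\rm op}\le3\beta)\to1$ and $\mathbf E\|\theta\|_{\rm op}^2\lesssim\beta^2$.

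**Proposition 7.** *In the SK model with $\beta>1$:*

*(i) [22, (1.12) and (1.14)], [26]. The limit $\bar q=\lim_p\mathbf E\langle R_{12}^2\rangle$ exists and is positive.*

*(ii) [23, Theorem 1]. For fixed $m\ge2$ and functions $f(x^1,\dots,x^m)$ with values in $[-1,1]$,*

$$\mathbf E\langle fR_{1,m+1}^2\rangle=\frac1m\mathbf E\langle f\rangle\,\mathbf E\langle R_{12}^2\rangle+\frac1m\sum_{l=2}^m\mathbf E\langle fR_{1l}^2\rangle+o(1).$$

## B Proofs for Section 2

### B.1 Proof of Theorem 1

**The inequality (2).** Put $\Delta=\theta'-\theta$. The function $f=\log(\mathbb P'/\mathbb P)$ is a polynomial of degree at most two, and the coefficient of $x_sx_t$ is $\Delta_{st}$. Since $|e^t-1|\ge\frac12(1\wedge|t|)$,

$$\epsilon\ge\tfrac12\mathbb E_{\mathbb P}|e^f-1|\ge\tfrac14\mathbb E_{\mathbb P}[1\wedge|f|].$$

Take a decomposition attaining $\kappa=\kappa(\mathbb P,W)$, and define

$$N^2=\sum_{s<t,\ s,t\in W}\Delta_{st}^2,\qquad N_S^2=\sum_{s<t,\ s,t\in S\cap W}\Delta_{st}^2 .$$

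We may assume $N>0$. Then $N_S\le N$ and $\mathbb EN_S^2\ge\kappa N^2$.

Fixing the coordinates outside $S$ does not change the quadratic coefficients inside $S$. Parseval's identity therefore gives $\mathbb E[f^2\mid\mathcal C]\ge N_S^2$. By Proposition 4,

$$\mathbb E[1\wedge|f|\mid\mathcal C]\ge\frac{1\wedge N_S}{288}\ge\frac{1\wedge N}{288}\cdot\frac{N_S^2}{N^2}.$$

Averaging gives $\epsilon\ge\kappa(1\wedge N)/1152$. Since $\|\Delta_W\|_F=\sqrt2N$, inequality (2) follows.

**Part (a).** Write $\mathbb P(x)\propto\prod_e\exp(w_e\chi_e(x))$. Here $e$ ranges over pairs and singletons, $\chi_e(x)=\prod_{i\in e}x_i$, and $w_e$ is the corresponding coupling or field.

Draw $X\sim\mathbb P$. Given $X$, declare each $e$ with $w_e\chi_e(X)>0$ open with probability $1-\exp(-2|w_e|)$, independently. All remaining $e$ are closed. The set $O$ of open factors satisfies

$$\Pr(X=x,\,O=o)\propto\prod_{e\in o}2\sinh(|w_e|)\,\mathbb I\{w_e\chi_e(x)>0\}\prod_{e\notin o}\exp(-|w_e|).$$

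Let $S$ be the set of vertices lying in no open factor. The right side does not depend on $x_S$. Thus $X_S$ is uniform given $(O,X_{S^c})$, and we have a subcube decomposition. Finally,

$$\Pr(i,j\in S\mid X)\ge\prod_{e\cap\{i,j\}\ne\emptyset}\exp(-2|w_e|)\ge e^{-4\omega}.$$

**Part (b).** Put $A=\theta+bI\succeq0$ and $Y=A^{1/2}X+Z$, where $X\sim\mathbb P$ and $Z\sim N(0,I)$ are independent. The joint density is proportional to

$$\exp\Big(\tfrac12x^TAx+h\cdot x-\tfrac12\|y-A^{1/2}x\|_2^2\Big)=\exp\Big((h+A^{1/2}y)\cdot x-\tfrac12\|y\|_2^2\Big).$$

Given $Y$, the spins are therefore independent with means $\tanh\xi_i$, where

$$\xi_i=h_i+(A^{1/2}Y)_i=m_i(X)+bX_i+(A^{1/2}Z)_i .$$

A spin with this mean can be generated by making it uniform with probability $1-|\tanh\xi_i|\ge e^{-2|\xi_i|}$, and otherwise fixing it to the sign of $\xi_i$. Doing this independently for all spins gives a subcube decomposition with

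$$\Pr(i,j\in S)\ge\mathbb Ee^{-2|\xi_i|-2|\xi_j|}\ge e^{-4b-4\sqrt b}\;\mathbb Ee^{-2|m_i(X)|-2|m_j(X)|}.$$

The second step is Jensen's inequality over $Z$, using $(A^{1/2}Z)_i\sim N(0,b)$. For $i,j\in W$, both local fields are at most $M$ in magnitude with probability at least $1/2$. This proves (b). □

### B.2 Proof of Corollary 1

In case (i), $\mathbb Em_i^2\le s^2\|\theta(i)\|_2^2\le s^2b^2$. By Chebyshev's inequality, Theorem 1(b) applies with $M=2sb$.

In case (ii), $\sum_i\mathbb Em_i^2=\mathbb E\|\theta X\|_2^2\le b^2p$. Hence $W=\{i:\mathbb Em_i^2\le b^2/\eta\}$ has at least $(1-\eta)p$ elements. Apply Theorem 1(b) with $M=2b/\sqrt\eta$. □

### B.3 Proof of Lemma 1

We describe a family of models that is also used for Lemma 2. Let $N=\lfloor p/2\rfloor-1$ and take disjoint pairs of vertices indexed by $0,\dots,N$. Let $\mathbb P_0$ have coupling $J=\omega-\frac12$ within each pair and no other edges.

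Let $y_a$ be the difference of the two spins in pair $a$. Under $\mathbb P_0$ the variables $y_a\in\{0,\pm2\}$ are independent and symmetric. Each is nonzero with probability

$$q=(1+e^{2J})^{-1}\le e^{1-2\omega}.$$

For $v\in\mathbb R^N$ with $\|v\|_1\le1/4$, define

$$\mathbb P_v\propto e^{f_v}\,\mathbb P_0,\qquad f_v=y_0\sum_{a=1}^Nv_ay_a .\tag{4}$$

This is a zero-field Ising model of width at most $\omega$. If $v$ has $s\ge1$ nonzero entries, its degree is at most $2s+1$. For a vertex in pair $0$, the rows under $\mathbb P_v$ and $\mathbb P_{v'}$ are at distance $\sqrt2\|v-v'\|_2$. Also $|f_v|\le1$, and $\mathbb E_0e^{f_v}\ge1$ by symmetry.

Now take $v=(t,0,\dots,0)$ with $t=\frac14\wedge\frac1{60}e^{4\omega}\epsilon$. Then

$$d_{\rm TV}(\mathbb P_v,\mathbb P_0)\le\tfrac12\mathbb E_0\big|e^{f_v}-\mathbb E_0e^{f_v}\big|\le\mathbb E_0|e^{f_v}-1|\le q^2(e^{4t}-1)\le8e^2te^{-4\omega}\le\epsilon .$$

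The row distance is $\sqrt2t$. □

## C Proofs for Section 4

### C.1 Proof of Theorem 2

Taking $C\ge8$, we may assume $\tau\le1/8$. Write $\phi_{a,u}=g_{a,u}-\tau g_{a,u}^2$. Expectations are under $\mathbb P^\star$. We use two lemmas, which are proved below.

**Lemma 8.** *With probability at least $1-\delta$, for all $i$, all $a\in\mathcal A_{i,d}$ and all $u\in\mathcal A_{i,2d}$,*

$$|\widehat{\mathbb E}\phi_{a,u}-\mathbb E\phi_{a,u}|\le\tau\,\mathbb Eg_{a,u}^2+\xi,\qquad\xi=C_1(\epsilon+\kappa\tau),$$

*where $C_1$ is universal.*

**Lemma 9.** *If $u$ is an affine function of $x_{-i}$ whose slope vector has unit norm, then $\mathbb E[\operatorname{sech}^2(m_i)\,\psi(u)^2]\ge\kappa/576$.*

Work on the event of Lemma 8 and fix $i$. The true local field $m_i$ belongs to $\mathcal A_{i,d}$, and $\mathbb Eg_{m_i,u}=0$ for every $u$. Hence $\Gamma_i(m_i)\le\xi$, and so $\Gamma_i(\widehat a)\le\xi+\kappa\tau$.

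Let $\varrho=\|\widehat\theta(i)-\theta^\star(i)\|_2$, which we may assume is positive. Choose $u=(m_i-\widehat a)/\varrho\in\mathcal A_{i,2d}$, and put

$$g=g_{\widehat a,u},\qquad G=\mathbb Eg,\qquad V=\mathbb E[\operatorname{sech}^2(m_i)\,\psi(u)^2].$$

The quantities $\tanh m_i-\tanh\widehat a$ and $u$ have the same sign. Conditioning on $X_{-i}$ gives

$$G=\mathbb E\big[|\tanh m_i-\tanh\widehat a|\,|\psi(u)|\big],$$

$$\mathbb Eg^2=V+\mathbb E\big[(\tanh m_i-\tanh\widehat a)^2\psi(u)^2\big]\le V+2G .$$

Integrating the inequality $\operatorname{sech}^2(y+t)\ge e^{-2|t|}\operatorname{sech}^2y$ yields

$$|\tanh m_i-\tanh\widehat a|\ge\tfrac12\big(1-e^{-2\varrho|u|}\big)\operatorname{sech}^2m_i\ge0.4\,(1\wedge\varrho)\,|\psi(u)|\operatorname{sech}^2m_i .$$

Thus $G\ge0.4(1\wedge\varrho)V$. By Lemma 8 and $\tau\le1/8$,

$$\xi+\kappa\tau\ge\Gamma_i(\widehat a)\ge G-2\tau(V+2G)-\xi\ge\big(0.2(1\wedge\varrho)-2\tau\big)V-\xi .$$

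Lemma 9 now gives

$$1\wedge\varrho\le10\tau+5(2\xi+\kappa\tau)/V\le C(\epsilon/\kappa+\tau).$$

The right side is less than $1$ by assumption, so it bounds $\varrho$. □

*Proof of Lemma 8.* A sample from (1) is a clean sample in which a Binomial$(n,\epsilon)$ number of points has been replaced. By a Chernoff bound, this number is at most $2\epsilon n+\log(2/\delta)$ with probability at least $1-\delta/2$. The same bound holds in the adversarial model.

We have $|\phi_{a,u}|\le\frac54|g_{a,u}|\le3$. The replacements therefore change each empirical mean by at most $6(2\epsilon+D/n)\lesssim\epsilon+\kappa\tau$. It remains to control the clean empirical mean $\mathbb E_n$.

Fix $i$ and a set $I\subseteq[p]\setminus\{i\}$ of size $3d\wedge(p-1)$. Consider the functions $\lambda\phi_{a,u}$, where $\lambda\in[0,1]$ and $a,u$ are affine in $x_I$. The classes $\{\tanh a\}$ and $\{\psi(u)\}$ are monotone images of a vector space of dimension at most $3d+1$. They are therefore VC-subgraph classes, with covering numbers $(A/\eta)^{O(d)}$ for a universal $A$ [27, Lemmas 2.6.15 and 2.6.18, Theorem 2.6.7]. The value $\lambda\phi_{a,u}$ is a Lipschitz function of $(\lambda,\tanh a,\psi(u))$, so these functions obey a covering bound of the same form.

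Apply Proposition 6 to the subclass with second moment at most $\kappa$. Take a union bound over the at most $(ep/d)^{4d}$ pairs $(i,I)$. With probability at least $1-\delta/2$, all deviations in these subclasses are $\lesssim\sqrt{\kappa D/n}+D/n\le2\kappa\tau$.

Given $a\in\mathcal A_{i,d}$ and $u\in\mathcal A_{i,2d}$, put $w=\max\{\kappa,\mathbb Eg_{a,u}^2\}$ and $\lambda=\frac45\sqrt{\kappa/w}$. Then $\lambda\phi_{a,u}$ lies in one of the subclasses. Hence, for a universal $C_2$,

$$|\mathbb E_n\phi_{a,u}-\mathbb E\phi_{a,u}|\le C_2\tau\sqrt{\kappa w}\le\tau w+\tfrac14C_2^2\kappa\tau .$$

Since $w\le\kappa+\mathbb Eg_{a,u}^2$, the lemma follows. □

*Proof of Lemma 9.* The expectation equals $\mathbb E[(X_i-\tanh m_i)^2\psi(u)^2]$. Condition on the subcube in a decomposition attaining $\kappa(\mathbb P^\star)$.

If $i\in S$, then $X_i$ is uniform and independent of $X_{-i}$. Averaging $(X_i-\tanh m_i)^2$ over $X_i$ then gives at least $1$.

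Let $u_j$ denote the slopes of $u$. Parseval's identity gives $\mathbb E[u^2\mid\mathcal C]\ge\sum_{j\in S}u_j^2$, and this sum is at most $1$. By Proposition 4, $\mathbb E[\psi(u)^2\mid\mathcal C]\ge\frac1{576}\sum_{j\in S}u_j^2$. The expectation in the lemma is therefore at least

$$\frac1{576}\sum_{j\ne i}u_j^2\Pr(i,j\in S)\ge\frac\kappa{576}.\qquad□$$

### C.2 Proof of Lemma 2

It suffices to prove each of the two terms separately. By Proposition 5, the two models of Lemma 1 can produce the same contaminated distribution. This gives the first term.

For the second term take $Q=\mathbb P^\star$ and use the family (4) with $s=\lfloor(d-1)/2\rfloor$. For small $c$ we have $N\ge4s$. By [20, Lemma 4.10], there is a set $\mathcal V\subseteq\{0,1\}^N$ of vectors of weight $s$, with pairwise Hamming distances at least $s/2$ and $\log|\mathcal V|\ge0.2\,s\log(N/s)$. For small $c$, also $|\mathcal V|\ge16$. Put

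$$t=\frac1{4s}\wedge\frac1{40q}\sqrt{\frac{\log(N/s)}n}.$$

For $v\in t\mathcal V$, the symmetry of $f_v$ and the bound $|f_v|\le1$ give

$$\mathrm{KL}(\mathbb P_v\|\mathbb P_0)\le\chi^2(\mathbb P_v\|\mathbb P_0)\le\mathbb E_0\cosh(2f_v)-1\le3\,\mathbb E_0f_v^2=48q^2st^2\le\frac{\log|\mathcal V|}{4n}.$$

By Fano's inequality, every procedure misidentifies some $v\in t\mathcal V$ with probability at least $1/2$. The models are separated in $\ell_{2,\infty}$ by at least

$$t\sqrt s\gtrsim d^{-1/2}\wedge e^{2\omega}\sqrt{d\log(p/d)/n}.\qquad□$$

## D Proofs for Section 5

### D.1 Proof of Theorem 3(a) and (c)

We verify the hypotheses of Theorem 1(b), with $b=3\beta$.

Fix a vertex $i$. Let $\mu_i$ be the Ising model on $[p]$ obtained by deleting all edges at $i$. It is independent of $\theta(i)$, and

$$\mathbb P_\theta(x)=\frac{\mu_i(x)\,e^{x_im_i(x)}}{\mathbb E_{\mu_i}\cosh m_i}\le\mu_i(x)\,e^{|m_i(x)|}.\tag{5}$$

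**Part (c).** For fixed $x$, the field $m_i(x)$ is a centered Gaussian variable $z$ with variance at most $\beta^2$. By (5) and the Cauchy–Schwarz inequality,

$$\mathbf E\,\mathbb P_\theta(|m_i|>M)\le\mathbf E\big[e^{|z|}\mathbb I\{|z|>M\}\big]\le2e^{\beta^2-M^2/(4\beta^2)}.$$

Take $M=3\beta\sqrt{\log p}$. By Markov's inequality and a union bound, $\max_i\mathbb P_\theta(|m_i|>M)\le1/4$ with probability tending to one. Theorem 1(b) gives (c).

**Part (a).** To obtain a constant $M$, we apply (5) to many nearly orthogonal samples at once. We need the following overlap bound. It is a standard type of estimate (see [25]), and we include a proof below that covers $\beta=1$.

**Lemma 10.** *For fixed $\beta\le1$, $\mathbf E\langle R_{12}^2\rangle=O\big((\log p/p)^{1/4}\big)$.*

Let $K=\lceil\log p\rceil$. By Lemma 10, the event $\mathcal E=\{\langle R_{12}^2\rangle\le1/(16K^4)\}$ has probability tending to one. Let $\mathcal N$ be the set of tuples $(x^1,\dots,x^K)$ with $|R_{kl}|\le1/K$ for all $k\ne l$. Define

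$$A_i=\{x:|m_i(x)|>9\},\qquad Y_i=\mathbb P_\theta^{\otimes K}(A_i^K\cap\mathcal N).$$

Suppose that $\mathcal E$ holds and $\mathbb P_\theta(A_i)>1/4$. Two independent samples conditioned to lie in $A_i$ have $|R_{12}|>1/K$ with probability at most $16K^2\langle R_{12}^2\rangle\le K^{-2}$. A union bound over pairs then gives $Y_i\ge\frac124^{-K}$.

On the other hand, fix a tuple in $\mathcal N$ and signs $s_1,\dots,s_K$. The centered Gaussian variable $\sum_ks_km_i(x^k)$ has variance at most $\|\sum_ks_kx^k\|_2^2/p\le2K$. Use (5), the bound $\mathbb I_{A_i}\le e^{|m_i|-9}$, and a sum over the $2^K$ choices of signs. This gives

$$\mathbf EY_i\le\max_{(x^k)\in\mathcal N}\mathbf E\exp\Big(2\sum_k|m_i(x^k)|-9K\Big)\le2^Ke^{4K-9K}.$$

Hence $\Pr(Y_i\ge\frac124^{-K})\le2(8e^{-5})^K\le2p^{-2}$. A union bound shows that $\max_i\mathbb P_\theta(A_i)\le1/4$ with probability tending to one.

Theorem 1(b) with $M=9$ and $b=3$ now gives $\kappa(\mathbb P_\theta)\ge e^{-56}$. The error bound follows from Theorem 2. □

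*Proof of Lemma 10.* Let $Z=2^{-p}\sum_x\exp(\sum_{s<t}\theta_{st}x_sx_t)$ and $F(\beta)=p^{-1}\mathbf E\log Z$. Then $\mathbf EZ=e^{\beta^2(p-1)/4}$.

The overlap of two uniform points takes $p+1$ values, and by Hoeffding's inequality it takes the value $y$ with probability at most $e^{-py^2/2}$. For $\beta\le1$, therefore,

$$\frac{\mathbf EZ^2}{(\mathbf EZ)^2}\le\sum_ye^{-py^2/2}\,e^{\beta^2(py^2-1)/2}\le p+1 .$$

The Paley–Zygmund inequality gives $\Pr(Z\ge\mathbf EZ/2)\ge1/(4p+4)$. Gaussian concentration gives $\Pr(\log Z\ge\mathbf E\log Z+t)\le e^{-t^2/p}$. Together with Jensen's inequality, these imply

$$\beta^2/4-\Delta_p\le F(\beta)\le\beta^2/4\quad\text{for all }\beta\in[0,1],$$

where $\Delta_p$ is a universal multiple of $\sqrt{\log p/p}$.

The function $F$ is convex, and Gaussian integration by parts gives $F'(\beta)=\frac\beta2(1-\mathbf E\langle R_{12}^2\rangle)$. For large $p$ we have $t:=\sqrt{\Delta_p}\le\beta$, so

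$$F'(\beta)\ge\frac{F(\beta)-F(\beta-t)}t\ge\frac\beta2-\frac{5t}4 .$$

Thus $\mathbf E\langle R_{12}^2\rangle\le5t/(2\beta)$. □

### D.2 Proof of Lemma 3

We construct a random linear function $\zeta$ that is rarely close to zero. A shift of the first row forces spin $1$ to follow the sign of $\zeta$, at a cost in likelihood that stays bounded as $p$ grows. By exchangeability, other spins must follow this sign at least as well. We measure this with a weight that cancels the effect of the shift, so the conclusion transfers to the original model.

Fix an integer $K$ and numbers $L,M,s>0$, none depending on $p$. Given $\theta$, draw $\sigma^1,\dots,\sigma^K$ independently from $\mathbb P_\theta$. Draw an independent vector $\gamma\sim N(0,I_K)$, and write $\Omega=(\theta,\sigma,\gamma)$. Define

$$v=\frac1p\sum_{k=1}^K\gamma_k\sigma^k,\qquad\zeta(x)=v\cdot x=\sum_{k=1}^K\gamma_kR(x,\sigma^k).$$

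Then $|v_j|\le\|\gamma\|_1/p$ and $|\zeta|\le\|\gamma\|_1$. Below, $X$ is a further independent sample from $\mathbb P_\theta$, and $\mathbb P_\theta$ and $\mathbb E_\theta$ act only on $X$. By symmetry among the vertices,

$$\mathbf E\,\mathbb E_\theta m_1(X)^2=p^{-1}\mathbf E\,\mathbb E_\theta\|\theta X\|_2^2\le\mathbf E\|\theta\|_{\rm op}^2\le C\beta^2 .\tag{6}$$

**Step 1: $\zeta$ is rarely small.** Let

$$z_K=\limsup_p\ \mathbf E\,\mathbb E_\theta\prod_{k=1}^K\big(1-R(X,\sigma^k)^2\big).$$

Apply Proposition 7 with $m=K+1$ and $f=\prod_{l=2}^m(1-R_{1l}^2)\ge0$, and drop the nonnegative sum. This gives $z_{K+1}\le(1-\bar q/(K+1))z_K$. Since $\bar q>0$, we get $z_K\to0$ as $K\to\infty$.

If $\sum_kR(X,\sigma^k)^2\le1/2$, the product above is at least $1/2$. Otherwise, given $X$ and $\sigma$, the variable $\zeta(X)$ is Gaussian with variance at least $1/2$. Therefore

$$\limsup_p\ \mathbf E\,\mathbb P_\theta(|\zeta|\le s)\le2z_K+2s .\tag{7}$$

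**Step 2: exchangeability.** Define

$$\rho_i(\Omega)=\mathbb E_\theta\big[e^{-L|\zeta(X)|}\,\mathbb I\{X_i\zeta(X)\le0\}\big].$$

Call $i$ *exceptional* if fewer than $r$ indices $j\ne i$ have $\rho_j\le\rho_i$. There are at most $r$ exceptional indices, since among any $r+1$ indices, one with the largest $\rho_i$ is not exceptional. The law of $\Omega$ is invariant under relabeling the vertices. Hence the set $B$ of outcomes in which index $1$ is exceptional satisfies

$$\Pr(\Omega\in B)\le r/p .$$

**Step 3: shifting the first row.** Let $\Phi\Omega=(\widetilde\theta,\sigma,\gamma)$, where $\widetilde\theta_{1j}=\widetilde\theta_{j1}=\theta_{1j}+Lv_j$ for $j\ne1$, and all other entries are unchanged. This map leaves $\zeta$ unchanged. Since $x_1\sum_{j\ne1}v_jx_j=x_1\zeta(x)-v_1$,

$$\mathbb P_{\widetilde\theta}(x)=\mathbb P_\theta(x)\,e^{Lx_1\zeta(x)}/\widetilde Z,\qquad\widetilde Z=\mathbb E_\theta e^{LX_1\zeta(X)}.\tag{8}$$

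Take Lebesgue measure in $(\theta,\gamma)$ and counting measure in $\sigma$ as the reference measure. For each $(\sigma,\gamma)$, the map $\Phi$ is a translation in $\theta$, so it preserves this measure. The density of $\Omega$ is

$$\pi(\Omega)\propto\exp\Big(-\frac p{2\beta^2}\sum_{i<j}\theta_{ij}^2-\frac12\|\gamma\|_2^2\Big)\prod_{k=1}^K\mathbb P_\theta(\sigma^k).$$

By (8), $\mathbb P_\theta/\mathbb P_{\widetilde\theta}\le e^{2L\|\gamma\|_1}$ pointwise. Also $p\sum_{j\ne1}\theta_{1j}v_j=\sum_k\gamma_km_1(\sigma^k)$ and $p\|v\|_2^2\le\|\gamma\|_1^2$. Hence

$$\Lambda:=\log\frac{\pi(\Omega)}{\pi(\Phi\Omega)}\le\frac L{\beta^2}\sum_k\gamma_km_1(\sigma^k)+\frac{L^2\|\gamma\|_1^2}{2\beta^2}+2KL\|\gamma\|_1 .$$

By (6), $\mathbf E\max\{\Lambda,0\}$ is bounded uniformly in $p$. A change of variables gives, for every $t>0$,

$$\Pr(\Phi\Omega\in B)\le\Pr(\Lambda>t)+e^t\Pr(\Omega\in B).$$

Taking $t=\frac12\log p$ shows that $\Pr(\Phi\Omega\in B)\to0$.

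**Step 4: returning to the original model.** Suppose that $\Phi\Omega\notin B$. Then there is a set $T$ of $r$ indices, not containing $1$, with $\rho_j(\Phi\Omega)\le\rho_1(\Phi\Omega)$ for all $j\in T$. By (8), for every $j$,

$$\widetilde Z\,\rho_j(\Phi\Omega)=\mathbb E_\theta\big[e^{L(X_1\zeta-|\zeta|)}\,\mathbb I\{X_j\zeta\le0\}\big].$$

The exponential equals $1$ when $X_1\zeta\ge0$, and it equals $e^{-2L|\zeta|}$ when $X_1\zeta\le0$. Therefore, for $j\in T$,

$$\mathbb P_\theta(X_1\zeta\ge0,\ X_j\zeta\le0)\le\widetilde Z\rho_j(\Phi\Omega)\le\widetilde Z\rho_1(\Phi\Omega)\le\mathbb E_\theta e^{-2L|\zeta|}.\tag{9}$$

We now remove the condition on $X_1$. Consider a configuration $x$ with

$$x_1\zeta(x)<0,\qquad x_j\zeta(x)\le0,\qquad|\zeta(x)|>2|v_1|,\qquad|m_1(x)|\le M .$$

Flipping $x_1$ preserves the sign of $\zeta$, so it maps such configurations injectively into the event on the left of (9). The flip changes the probability by a factor of at most $e^{2M}$. Thus, for every $j\in T$,

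$$\mathbb P_\theta(X_j\zeta\le0)\le U:=\mathbb P_\theta(|m_1|>M)+\mathbb P_\theta(|\zeta|\le2|v_1|)+(1+e^{2M})\,\mathbb E_\theta e^{-2L|\zeta|}.$$

If $X_j\zeta>0$ for all $j\in T$, the spins in $T$ agree. Hence $\eta_r(\theta)\le rU$ whenever $\Phi\Omega\notin B$.

Since $v_1\to0$ in probability, (6), (7) and Step 3 give

$$\limsup_p\mathbf E\,\eta_r\le r\Big[\frac{C\beta^2}{M^2}+(2+e^{2M})(2z_K+2s)+(1+e^{2M})e^{-2Ls}\Big].$$

Choose $M$ large, then $K$ large and $s$ small, and finally $L$ large. The right side becomes arbitrarily small, while the left side does not depend on these parameters. □

### D.3 Proof of Theorem 3(b)

Fix $r\ge2$ and $\beta''\in(\beta',\beta)$.

**The orbit of $\theta$.** The set $T=T(\theta)$ attaining $\eta_r(\theta)$ is almost surely unique. Indeed, for distinct $r$-sets $T_1$ and $T_2$, the difference of their disagreement probabilities is real analytic in $\theta$. It is not identically zero, as one sees by placing large positive couplings inside $T_1$ and no edges elsewhere. Its zero set therefore has measure zero.

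For a permutation $\varsigma$ of $T$, let $\theta^\varsigma$ be the relabeled matrix. Then $T(\theta^\varsigma)=T$. Let $\mathcal O$ be the orbit $\{\theta^\varsigma\}$. For each fixed $T_0$, permutations of $T_0$ preserve the law of $\theta$ restricted to $\{T(\theta)=T_0\}$. Consequently, given $\mathcal O$, the matrix $\theta$ is uniform on $\mathcal O$.

For $j\in T$, let $w_j$ be the restriction of $\theta(j)$ to the coordinates outside $T$. Define

$$\mathcal E_r=\big\{r!\,\eta_r\le\epsilon\big\}\cap\big\{\|w_j-w_l\|_2^2\ge2\beta''^2\text{ for all distinct }j,l\in T\big\}.$$

This event depends only on $\mathcal O$. Gaussian and chi-square tail bounds show that, with probability tending to one, all entries of $\theta$ are $o(1)$ and all pairs of rows have squared distance $2\beta^2+o(1)$, uniformly. Together with Lemma 3, this gives $\Pr(\mathcal E_r)\to1$.

**The contamination.** All models in the orbit give the same probability to each configuration that is constant on $T$. Each gives total probability $\eta_r$ to the remaining configurations. Hence, on $\mathcal E_r$,

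$$\sum_x\max_\varsigma\mathbb P_{\theta^\varsigma}(x)\le1+r!\,\eta_r\le1+\epsilon .$$

By Proposition 5, we can choose $Q(\theta)$ on $\mathcal E_r$ so that $\mathbb P_\epsilon$ depends only on $\mathcal O$. Outside $\mathcal E_r$, put $Q(\theta)=\mathbb P_\theta$.

**The error.** Condition on an orbit in $\mathcal E_r$, and let $i=\min T$. For any sample size, the estimate $\widehat\theta$ is now independent of $\theta$. The restriction of $\theta(i)$ to the complement of $T$ is uniform among the $r$ vectors $w_j$.

Suppose that $k\ge1$ of these vectors lie in a ball of radius $\beta'$. Their mean squared distance from their centroid is at most $\beta'^2$. Summing over these $k$ vectors,

$$\beta'^2\ge\frac1{2k^2}\sum_{j,l}\|w_j-w_l\|_2^2\ge\Big(1-\frac1k\Big)\beta''^2 .$$

Hence $k\le k_0:=\beta''^2/(\beta''^2-\beta'^2)$. For every $n$ and every estimator, it follows that

$$\Pr\big(\|\widehat\theta-\theta\|_{2,\infty}\le\beta'\big)\le\frac{k_0}r+\Pr(\mathcal E_r^c).$$

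Finally, let $r=r(p)$ tend to infinity slowly enough that $\Pr(\mathcal E_r^c)\to0$. The right side then tends to zero. □
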